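# Sharp Accuracy Limits of State Estimation Based on Integrator Motion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost by modeling a robot's motion as a chain of integrators driven by independent white noises, as proposed by Xu, He, Cai and Zhang. We work in their linear single-axis setting, in steady state. For every motion with a bounded, integrable, nonincreasing spectrum, some order and tuning of the chain give a mean-square error below $e$ times that of the best causal linear estimator. With velocity or position sensors, this holds for the noise-normalized sum of the errors. With the inertial sensor alone, the same filter is within a factor $e^3$ on the first derivative, when it exists. Both constants are optimal: with that sensor and flat band-limited motion, the loss of the best chain on the $k$-th derivative tends to $e^{2k+1}$ as the signal-to-noise ratio grows. Correlated driving noises, or even arbitrary observer gains, lower the limit for $k=0$ only to $\pi/(2\lambda)=2.370\ldots$, where $\lambda$ is the Laplace limit. At any fixed order the loss is unbounded.

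## I. Introduction

Control and calibration often require a robot's acceleration, angular velocity and their derivatives in real time. Xu *et al.* [1] estimate these *dynamics states* by treating the motion as a random process and the IMU as a measurement of it. They argue that a low-pass process is usually adequate, and they choose a chain of integrators with one tunable noise per stage because it is sparse.

This choice is supported in [1] by comparisons with a first-order low-pass filter and its zero-phase version. Those comparisons leave open how much a better causal estimator could gain. One might expect the gain to vanish once the chain is long enough and well tuned.

We show that the gain need not vanish, and that on low-pass motion it is bounded by a universal constant. In the linear steady-state setting of [1, Sec. III], with the IMU alone, the supremum of the gain in mean-square error over the best-tuned chain is exactly $e$ for the measured state. It is exactly $e^3\approx20.1$ for the first derivative, such as angular acceleration estimated from a gyroscope. The upper bounds hold at every signal-to-noise ratio (SNR). The lower bounds hold for every order and tuning, as the SNR grows.

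Section II reviews earlier work. Section III defines the filters and computes their errors. Section IV gives the bounds, Section V applies them to three cases, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

Integrator and Singer models [2] are common in tracking and trajectory estimation [1], [3]. Burnett *et al.* [4] compare the use of an IMU as an input and as a measurement under such models. Kennedy [5] compares Kalman, Wiener and Butterworth designs numerically. For bounded noise and a bounded derivative of known order, differentiation errors are studied in [6], [7]. We know of no earlier sharp comparison between the optimal causal filter and the whole family of integrator models.

The optimal filter is due to Wiener [8], and its error in white noise to Yovits and Jackson [9]. Weissman [10] expresses the cost of a mismatched model as a relative entropy. The identities of Section III belong to this classical theory, and we prove them in the forms needed here. The contribution is Section IV.

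Several of our tools have precedents. The constant $e$ arises from convexity, as in Carleman's inequality [11]. Approximation by power series with nonnegative coefficients goes back to Erdős and Kővári [12], but a sharp constant requires the different construction in Appendix C. We also use the Routh evaluation of quadratic integrals [13], an extremal function in the spirit of Barabanov [14], and a monotone quadratic form of Turán type. The number $1/\lambda$ occurs in a result of Eremenko and Yuditskii [15] on zeros of entire functions, where it likewise sharpens a bound containing $e$.

## III. Statistical Motion Model

Unless limits are shown, integrals run over $\omega\in(0,\infty)$, with transfer functions evaluated at $s=j\omega$. Logarithms are natural, and $\log_+x=\max(0,\log x)$.

### A. Motion and sensors

The dynamics state $u$ is a scalar, zero-mean, stationary process with power spectral density $S$. We call $S$ *low-pass* if it is bounded, integrable, nonincreasing on $(0,\infty)$, and not almost everywhere zero.

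Fix a nonempty set $\mathcal K\subset\{0,1,2\}$. Sensor $i\in\mathcal K$ measures the $i$-fold integral of $u$ in independent white Gaussian noise of intensity $r_i>0$. If $u$ is an acceleration, these are the accelerometer, a velocity sensor and a position sensor. After normalizing the noises, the measurement and the spectral SNR $Z$ are

$$y=G(s)u+n,\quad G=(r_i^{-1/2}s^{-i})_{i\in\mathcal K},\quad W=|G|^2,\quad Z=SW. \tag{1}$$

An *estimator* is a stable, strictly proper, real rational transfer matrix $H$. Its steady-state error is

$$J_0=\frac1\pi\int\left(S|(I-H)G|^2+\|H\|_F^2\right)d\omega. \tag{2}$$

This is the sum of the mean-square errors of the measured quantities, each divided by its $r_i$.

In the *IMU-only case* $\mathcal K=\{0\}$, we scale so that $r_0=1$ and $Z=S$. An estimator $H_k$ of the derivative $u^{(k)}$ then has error

$$J_k=\frac1\pi\int\left(Z|s^k-H_k|^2+|H_k|^2\right)d\omega. \tag{3}$$

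Let $J_k^*$ be the infimum over all estimators. In the IMU-only case it is the error of the causal Wiener filter, since rational functions are dense in $H^2$. For Gaussian $u$, no nonlinear causal estimator does better in that case.

### B. Integrator filters

The model of [1, Eq. (2)] is

$$\dot\gamma_i=\gamma_{i+1}+w_i\quad(1\le i\le N),\qquad \gamma_{N+1}=0,\qquad u=\gamma_1, \tag{4}$$

where $w$ is white with covariance $Q$ and $Q_{NN}>0$. Write $\hat S$ for the model's spectrum. We consider three families, each with $N$ unrestricted.

1. A *diagonal filter* is the steady-state Kalman filter for (1), (4) with $Q=\mathrm{diag}(q_i)$. Then $\hat S=\sum_iq_i\omega^{-2i}$ with $q_i\ge0$. This is the design of [1].
2. A *correlated filter* allows any positive semidefinite $Q$.
3. A *free-gain filter*, defined in the IMU-only case, is an observer $\dot{\hat\gamma}_i=\hat\gamma_{i+1}+f_i(y-\hat\gamma_1)$ for which $D(s)=s^N+f_1s^{N-1}+\dots+f_N$ is Hurwitz.

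In the IMU-only case, the third family contains the other two. It estimates $u^{(k)}$ by $\hat\gamma_{k+1}$, taken as zero for $k\ge N$. Hence

$$H_k=s^k-\Pi_k/F, \tag{5}$$

where $F=D/s^N$ and $\Pi_k$ is the polynomial part of $s^kF$.

In all three families, $\det(I-H)=s^n/D(s)$ for some monic Hurwitz $D$ of degree $n$. Put $\Phi=|\det(I-H)|^{-2}$. For a Kalman filter, the return-difference identity [16] states that

$$(I-H)^*(I-H)=(I+\hat SGG^*)^{-1},\qquad\text{so}\qquad\Phi=1+\hat SW. \tag{6}$$

### C. Estimation error

Define

$$c_n=\frac1\pi\int\omega^{n-1}\log(1+Z)\,d\omega,\qquad \nu=\int\left(\log\Phi+\frac1\Phi-1\right)d\omega. \tag{7}$$

**Lemma 1.** *We have $J_0^*\ge c_1$. Every filter in the three families, and every Kalman filter for a stable model of $u$, satisfies*

$$\pi J_0=\nu+\int\frac Z\Phi\,d\omega=\int h\,d\omega,\qquad h=\log\Phi+\frac{1+Z}{\Phi}-1. \tag{8}$$

*Proof.* For any estimator, let $Y=(I-H)(I+SGG^*)(I-H)^*$ and $m=\lim_{s\to\infty}s\operatorname{tr}H$. The integrand of (2) equals $\operatorname{tr}(Y-I)+2\operatorname{Re}\operatorname{tr}H$.

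Let $z_i$ be the zeros of $\det(I-H)$ in $\operatorname{Re}s>0$. Apply Lemma 4 of the Appendix to $\operatorname{tr}H$ and to the logarithm of $\det(I-H)\prod_i(s+\bar z_i)/(s-z_i)$. This gives

$$\frac1\pi\int2\operatorname{Re}\operatorname{tr}H\,d\omega=m=\frac1\pi\int\log\Phi\,d\omega+2\sum_i\operatorname{Re}z_i.$$

Since $\operatorname{tr}(Y-I)\ge\log\det Y=\log(1+Z)-\log\Phi$, we get $J_0\ge c_1$. The listed filters have no zeros $z_i$. They satisfy $\operatorname{tr}(Y-I)=(1+Z)/\Phi-1$, by (6) or because $Y$ is scalar. ∎

**Lemma 2.** *In the IMU-only case, let $Z$ be bounded with compact support, or let $Z=(e/\omega)^{2N}$ with $N>k$. Let $F=\sum_{n\ge0}f_ns^{-n}$, $f_0=1$, be the minimum-phase factor of $1+Z$, expanded at infinity. Then the filter (5) has error*

$$J_k=\sum_{i=0}^k(-1)^if_{k-i}f_{k+1+i}. \tag{9}$$

*In the compactly supported case this equals $J_k^*$, and $\log F=c_1/s-c_3/s^3+c_5/s^5-\cdots$.*

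The proof is in Appendix A. For $k=1$, the optimal value (9) is $c_3+c_1^3/3$. Truncating $Z$ can only lower $J_1^*$, so every low-pass spectrum satisfies

$$J_1^*\ge c_3+c_1^3/3. \tag{10}$$

Next write $\log F=\sum a_ns^{-n}$. Suppose $a_1\to\infty$ with $a_n=O(a_1)$ for $n\le2k+1$. Then $f_n\sim a_1^n/n!$. Since $\sum_{i=0}^k(-1)^i\binom{2k+1}{k-i}=\binom{2k}k$, the error (9) obeys

$$J_k\sim\frac{a_1^{2k+1}}{(2k+1)\,k!^2}. \tag{11}$$

**Lemma 3.** *If $\int\omega^2Z\,d\omega<\infty$, every free-gain filter satisfies*

$$J_1\le\frac1\pi\int\omega^2h\,d\omega+\frac{J_0^3}3. \tag{12}$$

The proof is in Appendix B.

## IV. Accuracy Analysis

### A. Upper bound for low-pass motion

**Theorem 1.** *For every low-pass $S$ and every sensor set, some diagonal filter satisfies*

$$J_0<e\,J_0^*.$$

*In the IMU-only case its order can be taken to be at most $1+\frac12\log_+\sup Z$. If also $\int\omega^2S\,d\omega<\infty$, the same filter satisfies*

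$$J_1<e^3J_1^*.$$

The filter is constructed in Appendix C from the level sets of $S$. Thus the theorem concerns a chain tuned to the true spectrum, which is the tuning principle of [1].

### B. Noise and tracking error

By (8), $\nu/\pi$ is the noise that the filter transmits, and $1/\Phi$ weights its tracking error. The next result limits how large $\Phi$ can be for a given $\nu$. Let $\theta=1.19967\ldots$ be the positive root of $\theta\tanh\theta=1$, and put

$$\lambda=\frac{\theta}{\cosh\theta}=\frac1{\sinh\theta}=0.66274\ldots,\qquad\kappa=\frac\pi{2\lambda}=2.3701\ldots$$

**Proposition 1.** *For all $\omega>0$, the inequality*

$$\Phi(\omega)\le\exp\left(1+\frac{\nu}{C\omega}\right) \tag{13}$$

*holds (a) with $C=e$ for diagonal filters, and (b) with $C=\kappa$ for correlated and free-gain filters.*

*Proof.* In case (a), $\Phi$ is a polynomial in $\omega^{-2}$ with nonnegative coefficients. Hence $\log\Phi$ is convex in $\log\omega$. The mean of $\log t$ over $(0,e\omega)$ is $\log\omega$, so Jensen's inequality gives

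$$\int_0^{e\omega}\log\Phi(t)\,dt\ge e\omega\log\Phi(\omega). \tag{14}$$

The integrand of $\nu$ is nonnegative and at least $\log\Phi-1$. Therefore $\nu\ge e\omega(\log\Phi(\omega)-1)$. Case (b) is proved in Appendix D. ∎

The order of the filter does not appear in (13), so lengthening the chain cannot evade it.

### C. Lower bound for band-limited motion

For $L>0$, let $S_L=e^L/W(1)$ on $|\omega|\le1$ and $S_L=0$ elsewhere. Other bandwidths reduce to this one by rescaling time.

**Theorem 2.** *Let $S=S_L$.*

*(a) For every sensor set, $\pi J_0^*=L+O(1)$, while every diagonal filter satisfies*

$$\pi J_0\ge C\left(L-\log(L+2)-1\right) \tag{15}$$

*with $C=e$.*

*(b) In the IMU-only case, for each fixed $k\ge0$, the infimum of $J_k/J_k^*$ over all diagonal filters tends to $e^{2k+1}$ as $L\to\infty$.*

*In particular, neither $e$ nor $e^3$ can be lowered in Theorem 1.*

*Proof.* (a) Consider the Kalman filters for the Butterworth models $\hat S=S_L(0)/(1+\omega^{2n})$. We have $S_L/2\le\hat S\le2S_L(0)/(1+\omega^2)$, and $\hat S\to S_L$ almost everywhere. Dominated convergence in (8) gives $J_0\to c_1$, so $J_0^*=c_1$. On $(0,1)$ we have $e^L\le Z\le e^L\omega^{-4}$, whence $\pi c_1=L+O(1)$.

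For (15), put $K=\nu/C$. The claim is immediate if $K>L$, so assume $K\le L$. On $(0,1)$, the derivative of $\omega^2e^{-K/\omega}$ is at most $(K+2)e^{-K/\omega}$. Hence (8) and (13) give

$$\pi J_0\ge CK+e^{L-1}\int_0^1e^{-K/\omega}d\omega\ge CK+\frac{e^{L-1-K}}{L+2}.$$

Now use $e^t\ge C(1+t-\log C)$ and $\log C\le1$.

(b) The case $k=0$ follows from (a) and Theorem 1. Let $k\ge1$. By Lemma 2 and (11),

$$J_k^*\sim\frac{(L/\pi)^{2k+1}}{(2k+1)\,k!^2}.$$

For the upper bound, take $N=\lceil L/2\rceil$ and $\hat S=(e/\omega)^{2N}\ge S_L$. The error of this filter is at most its error (9) under $\hat S$. Its $N$ poles have modulus $e$, so $|a_n|\le Ne^n$. Also $a_1=e/\sin(\pi/2N)\sim eL/\pi$. Equation (11) bounds the ratio by $e^{2k+1}+o(1)$.

For the lower bound, take any diagonal filter. We may assume $J_k\le L^{2k+2}$. Put $E=s^k-H_k$, so that $|E|^2=|\Pi_k|^2/\Phi$.

Consider the $\omega\in[1-1/L,1]$ for which $j\omega$ lies at distance at least $1/(4kL)$ from every root of $\Pi_k$. They form a set of measure at least $1/(2L)$. By (3), one of them, $\omega_0$, satisfies

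$$|E(j\omega_0)|^2\le2\pi L^{2k+3}e^{-L}.$$

For $0<\omega<e\omega_0$, the root separation gives $|\Pi_k(j\omega)|\le(1+8kL)^k|\Pi_k(j\omega_0)|$. Together with (14), this yields

$$\int_0^{e\omega_0}\log|E|^{-2}\,d\omega\ge eL-O(\log L),$$

uniformly over the filters.

Define a test spectrum $Z'=\min(M,|E|^{-2})$ on $|\omega|\le e\omega_0$, and $Z'=0$ elsewhere. For $M$ large enough, its moments (7) satisfy $\pi c_1'\ge eL-O(\log L)$ and $c_n'\le e^{n-1}c_1'$. Under $Z'$, our estimator has error at most $J_k+e/\pi$. It cannot beat the Wiener filter for $Z'$, so (11) gives

$$J_k+\frac e\pi\ge(1-o(1))\frac{(eL/\pi)^{2k+1}}{(2k+1)\,k!^2}.\qquad∎$$

### D. Correlated noises and free gains

One may try to recover the loss while keeping the sparse dynamics (4), by enlarging the set of tunings. On $S_L$ this recovers only a small part of it.

**Theorem 3.** *(a) For $S=S_L$, every correlated or free-gain filter satisfies (15) with $C=\kappa$.*

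*(b) For every low-pass $S$ and every sensor set, some correlated filter satisfies*

$$J_0\le\kappa J_0^*+10b/\pi,$$

*where $b$ is the length of the interval $\{\omega>0:Z(\omega)>e\}$.*

*Hence, on $S_L$, the infimum of $J_0/J_0^*$ over either family tends to $\kappa$ as $L\to\infty$.*

*Proof.* Part (a) follows from the proof of (15), using Proposition 1(b). Part (b) is proved in Appendix E. On $S_L$ we have $b\le1$, which gives the limit. ∎

## V. Case Studies

All three cases use the IMU alone.

### A. Finite SNR

The limits are approached slowly. For $S_L$ at 60 dB, that is $e^L=10^6$, we have $\pi J_0^*=\log(1+10^6)$. Inequality (15) gives $J_0/J_0^*>1.97$ for every diagonal filter and $J_0/J_0^*>1.72$ for every free-gain filter.

The Butterworth models in the proof of Theorem 2 bring this ratio arbitrarily close to 1. They are admitted by the general model [1, Eq. (1)]. The loss therefore comes from placing every model pole at the origin.

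### B. Fixed order

The experiments of [1] use $N=4$. In the notation of Appendix D, step $i$ of (22) has Euclidean norm at most $1+x_i$, and $\sum_i x_i\le2J_0/\omega$. Hence $\Phi\le(1+4J_0/N)^{2N}$ on $[\frac12,1]$. By (8), every free-gain filter of order $N$ satisfies, on $S_L$,

$$J_0\,(1+4J_0/N)^{2N}\ge e^L/(2\pi).$$

At fixed $N$, the error thus grows at least like $e^{L/(2N+1)}$, while $J_0^*$ grows like $L$. A bounded ratio requires $N$ to grow at least in proportion to $L$. The order in Theorem 1 is therefore optimal up to a constant factor.

### C. Narrow-band motion

The low-pass assumption cannot be dropped. Fix $0<\delta<1$, and let $Z=e^L$ on $1-\delta\le|\omega|\le1$ and $Z=0$ elsewhere, as for a vibration. Lemma 2 gives $\pi J_0^*\sim\delta L$. By (13), every free-gain filter has

$$\pi J_0\ge\nu+\delta\exp\left(L-1-\frac\nu{\kappa(1-\delta)}\right)\ge\kappa(1-\delta)L-O(1).$$

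The limiting ratio is at least $\kappa(1-\delta)/\delta$, which is unbounded as $\delta\to0$.

## VI. Conclusion

In the linear steady-state setting with low-pass motion, a well-tuned integrator model can be improved by a factor of at most $e$ in the error $J_0$. With the IMU alone, its first-derivative error can be improved by at most $e^3$. Band-limited motion attains both factors in the limit of high SNR.

Two questions remain open. For $k\ge2$, we proved the factor $e^{2k+1}$ on flat band-limited spectra, but not as an upper bound for all low-pass spectra. For correlated filters, the worst ratio over all low-pass spectra lies in $[\kappa,e]$, and removing the additive term in Theorem 3 would show that it equals $\kappa$. Sensor biases and nonlinear attitude dynamics are outside this analysis.

## Appendix

**Lemma 4.** *Let $M$ be analytic in $\operatorname{Re}s>0$ and real on the positive axis. Suppose it is bounded on bounded sets, apart from finitely many logarithmic singularities on the imaginary axis, and meromorphic at infinity. If $\operatorname{Re}M(j\omega)$ is integrable, then $\frac1\pi\int2\operatorname{Re}M\,d\omega$ equals the coefficient $m$ of $1/s$ at infinity.*

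*Proof.* Integrability excludes even nonnegative powers from the expansion, and odd powers are imaginary on the axis. Subtract the polynomial part and $m/(s+1)$. The remainder is $O(s^{-2})$, so it integrates to zero along the axis by Cauchy's theorem. The term $m/(s+1)$ contributes $m$. ∎

### A. Proof of Lemma 2

Let $\Gamma=s^kF-\Pi_k=\sum_{i\ge0}f_{k+1+i}s^{-1-i}$, so that $H_k=\Gamma/F$. For compactly supported $Z$,

$$\log F(s)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\log(1+Z(\omega))}{s-j\omega}\,d\omega.$$

This gives the stated expansion, and $F(s)F(-s)=1$ near infinity. On the axis,

$$s^kZ/\bar F=\Gamma-\left(s^k/F(-s)-\Pi_k\right).$$

The two terms on the right belong to $H^2$ of the right and left half-planes, respectively. The causal part is thus $\Gamma$, and $\Gamma/F$ is the Wiener filter [8].

For either kind of $Z$, expand $|s^k-H_k|^2$ and use $(1+Z)|s^k-H_k|^2=|\Pi_k|^2$. The integrand of (3) becomes $2\operatorname{Re}M$, where

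$$M=(-s)^k\Gamma/F+\tfrac12\left(\Pi_k(s)\Pi_k(-s)-(-s^2)^k\right).$$

In both cases $F(s)F(-s)=1+O(s^{-2k-2})$, so $(-s)^k/F=\Pi_k(-s)+O(1/s)$. The coefficient of $1/s$ in $M$ is therefore that of $\Gamma(s)\Pi_k(-s)$, which is (9). Apply Lemma 4. ∎

### B. Proof of Lemma 3

Here $H_1=s-(s+f_1)/F$ and $|F|^2=\Phi$. Direct expansion gives

$$|H_1|^2-(\omega^2+f_1^2)\left(\log\Phi+1/\Phi-1\right)=2\operatorname{Re}M,$$

$$M=-s^2+f_1^2/2+s(s+f_1)/F+(s^2-f_1^2)\log F.$$

Writing $\log F=f_1/s+a_2/s^2+a_3/s^3+\cdots$, we find

$$s(s+f_1)/F=s^2-f_1^2/2-a_2+(f_1^3/3-a_3)/s+O(s^{-2}).$$

Thus $M=f_1s-\frac23f_1^3/s+O(s^{-2})$. Lemma 4 and (8) yield

$$J_1=\frac1\pi\int\omega^2h\,d\omega+f_1^2J_0-\frac23f_1^3.$$

Over $f_1>0$, the sum of the last two terms is largest at $f_1=J_0$. ∎

### C. Proof of Theorem 1

*1) Reduction.* Let $\chi(x)=\log(1+x)-x/(1+x)$, so that $\nu=\int\chi(\hat SW)\,d\omega$. Since $x\chi'(x)=x^2/(1+x)^2$, the function $\chi$ is increasing and $\chi(wx)\le\chi(x)+\log w$ for $w\ge1$. Integration by parts gives

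$$\int\chi(A^2/\omega^2)\,d\omega=\frac{\pi A}2,\qquad\int\omega^2\chi(A^2/\omega^2)\,d\omega=\frac{\pi A^3}6. \tag{16}$$

Let $b<\infty$ be the length of $\{\omega>0:Z>e\}$. For $\omega>b$ we have $Z\le2.1\log(1+Z)$.

If $b=0$, then $W$ is bounded and we are in the IMU-only case. Taking $N=1$ gives $J_0\le\sqrt{q_1}/2+2.1c_1$ and $J_1\le2.1c_3$. A small $q_1$ then proves both Theorem 1 and Theorem 3(b).

Now let $b>0$, and put $U=S\,W(b)$ on $(0,b)$. This function is bounded and nonincreasing, and $U\ge e$ by continuity of $W$. We use models of the form

$$\hat S=\frac{A^2\Psi(\omega)}{\omega^2W(b)},\qquad A>0,\quad\Psi\ge1. \tag{17}$$

The ratio $w=W/W(b)$ is at least 1 below $b$ and at most 1 above $b$. Hence (8) and (16) give

$$\pi J_0\le I+\int_0^b\log w\,d\omega+\int_b^\infty Z\,d\omega,$$

$$I=\frac{\pi A}2+\int\log\Psi\,d\omega+\int_0^b\frac{U\omega^2}{A^2\Psi}\,d\omega.$$

On $(0,b)$ we have $\log(1+Z)>\log U+\log w$. Thus, for any $C\ge2.1$,

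$$\pi(J_0-Cc_1)<I-C\int_0^b\log U\,d\omega. \tag{18}$$

*2) Construction of $\Psi$.* Fix $\sigma\in[0,2]$. For $i\ge1$, let $b_i$ be the length of $\{\omega\in(0,b):U>8e^{\sigma+2i-2}\}$. Only finitely many $b_i$ are nonzero. Let $n(\omega)$ count the sets that contain $\omega$. With $y_i=(eb_i/\omega)^2$ and $\eta=4/\pi^2$, define

$$T=\sum_{i\ge1}\left(y_i^i-y_{i+1}^i\right)=y_1+\sum_{i\ge2}y_i^{i-1}(y_i-1),\qquad\Psi=1+\eta T.$$

The $b_i$ are nonincreasing, so $T$ is a polynomial in $\omega^{-2}$ with nonnegative coefficients. Hence (17) defines a diagonal filter. Since $8>e^2$, we have $2n\le\log U$, which gives the stated bound on its order.

In the second expression for $T$, drop the negative terms and use $y_i^{i-1}\le y_1\cdots y_{i-1}$. The sum telescopes to $T\le y_1\prod_{i\ge2}\max(1,y_i)$. Therefore

$$\Psi\le(1+\eta y_1)\prod_{i\ge2}\max(1,y_i). \tag{19}$$

The logarithm of the $i$-th factor integrates to $2eb_i$, including $i=1$ by the choice of $\eta$. So

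$$\int\log\Psi\,d\omega\le e\int_0^b2n\,d\omega. \tag{20}$$

For a lower bound, write $T=\int_0^{y_1}m(y)y^{m(y)-1}dy$, where $m(y)=\#\{i:y_i>y\}$. For $1\le y<e^2$ we have $m(y)\ge n(\omega)$. Hence $T\ge e^{2n}-1$, and

$$\Psi\ge\max(1,\eta e^{2n}). \tag{21}$$

*3) Choice of $\sigma$ and $A$.* Take $\sigma$ uniform on $[0,2]$. Then $\mathbb E[2n]=\log_+(U/8)$.

Suppose $\log(U/8)=2m+t$, with an integer $m\ge0$ and $0\le t<2$. Then $n=m+1$ with probability $t/2$, and $n=m$ otherwise. With $a=(1-e^{-2})/2$,

$$\mathbb E[U/\Psi]\le\frac8\eta e^t(1-at)\le\frac8\eta\,a\,e^{1/a-1}<32.$$

Since also $\Psi\ge1$, we have $\mathbb E[U/\Psi]\le X:=\min(U,32)$ throughout $(0,b)$.

Choose $A^3=\frac4\pi\int_0^bX\omega^2d\omega$, and let $\rho=(3\pi/4)^{2/3}<1.771$. Then

$$\frac{\pi A}2+\int_0^b\frac{X\omega^2}{A^2}\,d\omega=\rho\left(3\int_0^bX\omega^2d\omega\right)^{1/3}\le\rho\int_0^bX^{1/3}d\omega.$$

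The inequality holds because $g=X^{1/3}$ is nonincreasing, so that $(\int_0^bg)^3=3\int_0^b(\int_0^\omega g)^2g\ge3\int_0^b\omega^2g^3$. With (20), we obtain

$$\mathbb E[I]\le\int_0^b\left(\rho X^{1/3}+e\log_+(U/8)\right)d\omega.$$

The integrand is at most $e\log U$. For $U\ge8$, this follows from $\rho\,32^{1/3}<5.63<e\log8$. For $e\le U\le8$, it follows from convexity in $\log U$ and the endpoint values $\rho e^{1/3}<2.48$ and $2\rho<3.55$.

Some $\sigma$ therefore gives $I\le e\int_0^b\log U\,d\omega$. By (18), $J_0<ec_1\le eJ_0^*$.

*4) The derivative.* Now $U=Z$ on $(0,b)$, and the following estimates hold for every $\sigma$. By (19), $\Psi\le(1+\eta)\prod_{i\ge1}\max(1,y_i)$. Also $\int\omega^2\log_+y_i\,d\omega=2(eb_i)^3/9$. Using (16), $2n\le\log U$ and $\frac23(1+\eta)^{3/2}<1.12$, we get

$$\int\omega^2\chi(\hat S)\,d\omega\le\int_0^b\omega^2\left(1.12X+\frac{e^3}3\log U\right)d\omega.$$

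Since $U\le8e^{2+2n}$, (21) gives $U/\Psi\le\min(U,146)$. Monotonicity of $X$ gives $A^3\ge4X(\omega)\omega^3/(3\pi)$. Hence, on $(0,b)$,

$$Z/\Phi\le1.78\min(U,146)\,X^{-2/3}.$$

We claim that, for $U\ge e$,

$$1.12X+1.78\min(U,146)X^{-2/3}\le\tfrac23e^3\log U.$$

The left side is convex in $\log U$ on $[e,32]$ and on $[32,146]$, and constant afterwards. It therefore suffices to check three points.

| $U$ | Left side, at most | Right side, at least |
|---|---|---|
| $e$ | 5.6 | 13.3 |
| 32 | 41.6 | 46.3 |
| 146 | 61.7 | 66.6 |

Adding the contribution of $Z/\Phi\le 2.1\log(1+Z)$ for $\omega>b$ gives $\frac1\pi\int\omega^2h\,d\omega\le e^3c_3$. By (12) and (10), $J_1<e^3(c_3+c_1^3/3)\le e^3J_1^*$. ∎

### D. Proof of Proposition 1(b)

*1) Routh parameters.* The polynomial $P(z)=z^nD(1/z)$ is Hurwitz, with $P(0)=1$ and $\Phi=|P(j/\omega)|^2$. By Routh's criterion, there are $\alpha_1,\dots,\alpha_n>0$ such that

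$$P=P_n+P_{n-1},\qquad P_i=\alpha_izP_{i-1}+P_{i-2},\qquad P_0=1,\quad P_{-1}=0.$$

Write $P_i(j/\omega)=j^ip_i$ and $x_i=\alpha_i/\omega$. Then

$$p_i=x_ip_{i-1}-p_{i-2},\qquad p_0=1,\quad p_{-1}=0, \tag{22}$$

and $\Phi=p_n^2+p_{n-1}^2$.

We next show that $\nu=\frac\pi2\sum_i\alpha_i$. Use (8) for the free-gain filter with polynomial $D$ and $Z=0$, and substitute $z=1/s$. This shows that $\nu/\pi$ is the squared $H^2$ norm of $(P-1)/(zP)$. Summing the recursion gives

$$(P-1)/(zP)=\sum_i\alpha_iv_i,\qquad v_i=P_{i-1}/P.$$

These functions satisfy $\alpha_izv_i=v_{i+1}-v_{i-1}$, with $v_0=0$ and $v_{n+1}=1-v_n$. They are thus the transfer functions from an input $w$ to the states of the stable system

$$\Lambda\dot v=(K-\mathbf e_n\mathbf e_n^T)v+\mathbf e_nw,$$

where $\Lambda=\mathrm{diag}(\alpha_i)$ and $K$ is skew-symmetric. Substitution in the Lyapunov equation shows that its controllability Gramian is $\Lambda^{-1}/2$. The squared norm is therefore $\sum_i\alpha_i/2$.

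*2) An extremal function.* Put $\mu=\lambda/2$ and $\tau=e^\theta$. Then $\mu(\tau+1/\tau)=\log\tau$ and $\mu(\tau-1/\tau)=1$. Define

$$\varphi(t)=\begin{cases}\mu t,&-1/\tau\le t\le\tau,\\ \log|t|-\mu/t,&\text{otherwise.}\end{cases}$$

The first identity makes $\varphi$ continuous. The second gives, outside the interval,

$$\mu-\varphi'(t)=\mu(t-\tau)(t+1/\tau)/t^2\ge0.$$

Hence $\varphi(t+x)\le\varphi(t)+\mu x$ for all $t$ and all $x\ge0$. Moreover, $\varphi(t)=\log|t|+\varphi(-1/t)$ for $t\ne0$.

Let $V(\xi,\zeta)=|\zeta|e^{\varphi(\xi/\zeta)}$, with $V(\xi,0)=|\xi|$. The last two properties of $\varphi$ give

$$V(x\xi-\zeta,\xi)\le e^{\mu x}V(-\zeta,\xi)=e^{\mu x}V(\xi,\zeta).$$

Iterating along (22), we find $V(p_n,p_{n-1})\le\exp(\mu\sum_ix_i)$.

Finally, $\xi^2+\zeta^2\le eV(\xi,\zeta)^2$. By invariance under a quarter turn, it is enough to check $1+t^2\le e^{1+\lambda t}$ on $[-1/\tau,\tau]\subset[-0.31,4]$. For $t\le0$, the left side is below 1.1 and the right side is above 2. For $0\le t\le4$, the right side is at least $1+1.8t+0.59t^2\ge1+t^2$. Therefore

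$$\Phi\le\exp\Big(1+\lambda\sum_ix_i\Big)=\exp\left(1+\frac\nu{\kappa\omega}\right).\qquad∎$$

### E. Proof of Theorem 3(b)

We use the reduction of Appendix C with $b>0$. Let $b_1\ge\dots\ge b_n$ be the nonzero lengths of the sets $\{\omega\in(0,b):U>e^{2\theta i}\}$, $i\ge1$, where $n=0$ is allowed. Let $m(\omega)$ count the sets containing $\omega$, so that $e^{2\theta m}\le U\le e^{2\theta(m+1)}$.

*1) The model.* Put $\alpha_i=2b_i\cosh\theta$ and define

$$R_i=\alpha_izR_{i-1}+R_{i-2},\qquad R_0=R_{-1}=1,$$

$$R=(R_n+R_{n-1})/2,\qquad\Psi=|R(j/\omega)|^2.$$

By induction, $\operatorname{Re}(R_i\bar R_{i-1})\ge1$ for $\operatorname{Re}z\ge0$. Thus $|R|\ge1$ there, and $\Psi\ge1$. The spectrum (17) is realized by $Q=\beta\beta^T$, where $\sum_i\beta_iz^i=AzR(z)/\sqrt{W(b)}$.

We have $R(0)=1$ and $R'(0)=\sum_i\alpha_i/2$. Lemma 4, applied to $\log R(1/s)$, gives

$$\int\log\Psi\,d\omega=\frac\pi2\sum_i\alpha_i=\kappa\int_0^b2\theta m\,d\omega\le\kappa\int_0^b\log U\,d\omega. \tag{23}$$

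*2) A lower bound on $\Psi$.* Define $P_i$ and $p_i$ from these $\alpha_i$ as in Appendix D. Then $P_i$ is the part of $R_i$ with the parity of $i$, so $|R_i|\ge|p_i|$ on the axis. Hence $\Psi\ge(p_n^2+p_{n-1}^2)/4$.

Fix $\omega\in(0,b)$. The $x_i$ are nonincreasing, and $x_i\ge2\cosh\theta$ for $i\le m$. Let $l\ge m$ be the number of indices with $x_i\ge2$. The differences $d_i=p_i-p_{i-1}$ satisfy $d_0=1$ and $d_i=d_{i-1}+(x_i-2)p_{i-1}$. For $i\le l$ they are positive, and nondecreasing both in $i$ and in each of $x_1,\dots,x_i$. Comparison with the constant sequence $2\cosh\theta$ gives

$$d_l\ge d_m\ge\frac{\cosh((m+\frac12)\theta)}{\cosh(\theta/2)}\ge\frac{e^{m\theta}}{\sqrt2}.$$

For the remaining steps, use

$$B(x;\xi,\zeta)=\frac{\xi^2+\zeta^2-x\xi\zeta}{2+x}=\frac{2-x}{2+x}\cdot\frac{(\xi+\zeta)^2}4+\frac{(\xi-\zeta)^2}4.$$

This is nonincreasing in $x\in[0,2]$, and step $i$ of (22) preserves $B(x_i;\cdot)$. Since $2>x_{l+1}\ge\dots\ge x_n>0$, it follows that

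$$\tfrac12(p_n^2+p_{n-1}^2)=B(0;p_n,p_{n-1})\ge B(2;p_l,p_{l-1})=d_l^2/4.$$

Thus $\Psi\ge e^{2m\theta}/16$, and $U/\Psi\le16e^{2\theta}<177$.

*3) The error.* Take $A=4b$. By (23),

$$I-\kappa\int_0^b\log U\,d\omega\le\left(2\pi+\frac{177}{48}\right)b<10b.$$

Inequality (18) with $C=\kappa$, together with $c_1\le J_0^*$, completes the proof. ∎
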